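\documentclass[12pt,leqno]{article}
\usepackage{latexsym,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\QED}{\hfill$\Box$\par}
\newcommand{\proof}{\par\noindent{\bf Proof\/: }}
\newcommand{\NI}{\mathrel{|\!\!\sim}}
\newcommand{\ab}{\vartriangleright}
\newcommand{\nab}{\ntriangleright}
\newcommand{\cP}{{\cal P}}

\title{The logical strength of Expansion in finite languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\parindent0.0cm
\parskip0.2cm
\maketitle

\begin{abstract}
Over a given finite set of atoms, the preferential consequence relations
that satisfy Expansion are those defined by a partial order on valuations.
For these relations, uniform polynomial-size knowledge bases of conditional
assertions and denials, over linearly many atoms, are shown to define
exactly the NP properties of truth tables. Consistency of a knowledge base
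is NEXPTIME-complete, although it is NP-complete if Expansion is dropped or
strengthened to Disjunctive Rationality.
The language has to be fixed: with $k$ denials, $\log_2 k$ unused atoms
cancel the effect of Expansion on consistency, whereas
$(1-\varepsilon)\log_2 k$ unused atoms leave the problem NEXPTIME-complete.
\end{abstract}

\section{Introduction}

Lehmann~\cite{Leh01} characterized the nonmonotonic consequence operations
defined by choice functions that satisfy Contraction, Coherence and Local
Monotonicity. In~\cite{Leh99} he added a fourth property from Social Choice,
\[
{\bf Expansion} \ \ \ f(X) \cap f(Y) \subseteq f(X \cup Y),
\]
and matched it with a connective-free form of a condition due to
Satoh~\cite{Satoh} and Freund~\cite{Freund}. We use the finitary form of
that condition:
\[
{\bf (E)} \ \ \ a \vee b \NI c \ \Rightarrow \
\exists a', b' \ \mbox{ with } \ a \NI a' , \ \ b \NI b' , \ \
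a' \wedge b' \models c .
\]
In a propositional language with finitely many atoms, (E) is what separates
the semantics of Shoham~\cite{Shoham}, in which the valuations themselves
are ordered, from that of Kraus, Lehmann and Magidor~\cite{KLM}, in which a
valuation may label many states. It is weaker than Disjunctive Rationality,
which is weaker than Rational Monotonicity.

These results translate Expansion into logic. They do not say what can be
deduced with it. From a set of conditional assertions it yields no new
assertion, since even Rational Monotonicity yields none~\cite{LM}.
Its force appears when we are also told that certain assertions fail.
The consistency of a knowledge base containing both assertions and denials
is NP-complete for preferential relations and for rational
ones~\cite{LM,FH}, and one might expect the same of a condition that lies
between the two.

We shall show that, when the finite set of atoms is given with the knowledge
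base, consistency under (E) is NEXPTIME-complete.
Behind this stands an expressive completeness result in the spirit of
Fagin's theorem~\cite{Fagin}. Any NP constraint on the truth values of
$2^n$ suitably chosen assertions is exactly what some knowledge base of size
polynomial in $n$ says about them under (E).
The same construction determines the complexity of testing whether observed
choices come from a partial order, and whether observed updates obey the
postulates of Katsuno and Mendelzon~\cite{KM}.

The scope of the result and its antecedents call for comment.
First, the set of atoms is fixed, as is usual in the study of belief change.
Spare atoms can be used to tell apart the copies of a valuation, and
Theorem~\ref{the:spare} will say how many are needed.
Secondly, it has been known since~\cite{KLM} that copies cannot always be
dispensed with, but I know of no earlier determination of the cost of
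forbidding them. The closest complexity results, those of~\cite{LM,FH},
rest on models of polynomial size, which will be seen not to exist here.
In Social Choice, Demuynck~\cite{Demuynck} proved NP-completeness for the
related problem of rationalizing explicitly listed choices by the Pareto
rule. In description logics, forbidding distinct objects with the same
description is known to cause NEXPTIME-hardness~\cite{Keys}.
There, nested quantifiers generate an exponential number of objects.
Our assertions are not nested, and the main difficulty is to force an
exponential structure at all.

The exact statements will come after the arguments that lead to them.
We begin with the notation.

The language is classical propositional logic over a finite set of atoms.
When its size is not at issue, a formula is identified with its set of
valuations. A {\em preferential model} is a finite set of states, each
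labelled by a valuation, with a strict partial order $<$.
We write $f(a)$ for the set of minimal states satisfying $a$, and $a \NI b$
if all of these satisfy $b$. An {\em order model} is a preferential model in
which no valuation labels two states, that is, a partially ordered set of
valuations. We rely on two representation theorems for finite languages.
The preferential relations are the relations defined by preferential
models~\cite{KLM}. Those that satisfy (E) are the relations defined by order
models~\cite{Freund}.

It is convenient to write $a \ab b$ for $a \vee b \NI \neg a$.
In a preferential model,
\[
a \ab b \ \ \mbox{ iff \ every state satisfying $a$ is above some state
satisfying $b$.}
\]
Here and throughout, {\em above} and {\em below} are strict.
Nothing is lost by this notation, since $a \NI b$ is equivalent to
$a \wedge \neg b \ab a$.
A {\em knowledge base} consists of a finite set of atoms and a finite list
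of {\em items} over those atoms. Each item is an {\em assertion} $a \ab b$
or a {\em denial} $a \nab b$. A {\em witness} of the denial is a state that
satisfies $a$ and is above no state satisfying $b$.
A knowledge base is {\em E-consistent} if some preferential relation over
its atoms satisfies (E) and all its items, that is, if it has an order model.

The upper bounds are the easy part. An order on valuations may be guessed
and checked in exponential time, so E-consistency is in NEXPTIME.
The size of the model may also be bounded in terms of the number of items.

\begin{lemma}
\label{le:small}
An E-consistent knowledge base with $m$ items has an order model with at
most $8^m$ valuations.
\end{lemma}
\proof
Let the $i$-th item relate $a_i$ to $b_i$, and take an order model.
The {\em type} of a valuation $v$ records which of these $2m$ formulas it
satisfies. Let $D(v)$ be the set of those $i$ for which $v$ is above an
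element of $b_i$. The truth of every item depends only on which pairs
$(\mbox{type of } v, D(v))$ occur in the model, and there are at most $8^m$
such pairs.

Extend $<$ to a linear order and keep, for each pair that occurs, the first
valuation having it. On the valuations kept, put
\[
u <' v \ \ \mbox{ iff \ $u$ precedes $v$ and } \
D(u) \cup \{ i \mid u \in b_i \} \subseteq D(v).
\]
This is a strict partial order. We claim that it gives every $v$ the same
set $D(v)$ as before. By definition it gives no larger set.
If $i \in D(v)$, choose $u < v$ in $b_i$, and let $u'$ be the valuation kept
for the pair of $u$. Then $u'$ is in $b_i$ and precedes $v$, and $u' <' v$
follows from the transitivity of $<$.
\QED

We come to the lower bound. A {\em colouring problem} consists of a number
$\ell \geq 1$ written in unary, a finite set $Q$ of colours, and a formula
$\varphi_{pq}(x,y)$ in $2\ell$ atoms for each $p, q \in Q$.
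A {\em solution} is a map $\chi : \{0,1\}^{\ell} \longrightarrow Q$ such that
\[
\varphi_{\chi(x)\chi(y)}(x,y) \ \mbox{ holds for all } \
x, y \in \{0,1\}^{\ell}.
\]
Without changing the solutions, we may and do assume that
\begin{equation}
\label{eq:diag}
\varphi_{pq}(x,x) \ \mbox{ is false whenever } \ p \neq q .
\end{equation}

We need the standard translation of computations into
tilings~\cite{Boas}. For a nondeterministic one-tape machine there is a
finite set of tiles such that the accepting computations that fit in a
square of side $2^d$ correspond to tilings of that square. Neighbouring
tiles must match, border tiles must be of the proper kind, and the input is
written in the first row. Name each cell by its two binary coordinates.
Adjacency, the borders and the positions of the input are then described by
formulas of size polynomial in $d$, and a constraint on one cell $x$ is a
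constraint on the pair $(x,x)$. This gives two facts.
\begin{enumerate}
\item[(a)] Solvability of colouring problems is NEXPTIME-hard.
\item[(b)] Let $\cP$ be a set of truth tables, that is, of maps
$\{0,1\}^n \longrightarrow \{0,1\}$, $n \geq 1$, written as strings of
$2^n$ bits. If $\cP$ is in NP, one can compute, in time polynomial in $n$,
a colouring problem with $n \leq \ell = O(n)$ and a fixed
$Q \supseteq \{0,1\}$, such that the maps $z \mapsto \chi(0 \ldots 0 z)$,
for $\chi$ a solution, are exactly the $n$-ary members of $\cP$.
\end{enumerate}
For (a), the input is prescribed by constraints on single cells.
For (b), the $2^n$ input bits are left free, and additional points
$0 \ldots 0 z$ are constrained to copy them.

Let a colouring problem be given. We shall build a knowledge base $K$ whose
order models describe its solutions.

Put $N = 2\ell$. The {\em positions} are $0, \ldots, N$. The positions
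$1, \ldots, \ell$ form the left block and $\ell+1, \ldots, N$ the right
block. An {\em address} is a partial map from positions to $\{0,1\}$.
We use four kinds of {\em worlds}.
\begin{itemize}
\item There is a {\em node} $[s]$ for every address $s$ whose domain is a
nonempty interval. Its {\em length} is the size of that interval.
The nodes of length one are written $[i \mapsto e]$.
The {\em total} nodes, of length $N+1$, are written $[e,x,y]$, with $e$ at
position $0$, $x$ in the left block and $y$ in the right block.
\item There is a {\em choice} $A(p,x)$ for all $p \in Q$ and
$x \in \{0,1\}^{\ell}$. Its address has $x$ in both blocks.
There is a choice $B(p,q,x,y)$ whenever $\varphi_{pq}(x,y)$ holds.
Its address has $x$ in the left block and $y$ in the right block.
\item There are {\em switches} $L(p,x)$ and $R(p,x)$ for all $p$ and $x$.
The address of the first has $x$ in the left block only, that of the second
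has $x$ in the right block only.
\item There is a {\em mark} $g(i,e)$ for every position $i$ and bit $e$.
Its address is empty.
\end{itemize}
The addresses of choices and switches are undefined at position $0$.

Each world is identified with a single valuation. The atoms record its kind,
its colours, its interval or position, and its bits, and the atoms for which
it has no use are false. This takes $O(\ell + \log |Q|)$ atoms.
We arrange that at least one valuation is not a world.

Let $M(i,e)$ consist of the worlds whose address has the value $e$ at $i$,
together with the nodes whose address is undefined at $i$.
Let $S(d,\pi)$ be the set of nodes of length $d$ whose interval begins at a
position of parity $\pi$.
A dot in place of an argument denotes the set obtained by letting that
argument vary. The items of $K$ are the following, for all positions $i$,
bits $e$ and $\pi$, lengths $1 \leq d \leq N$ and colours $p$, $q$.
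\[
\begin{array}{ll}
{\bf (K1)} & [i \mapsto e] \nab g(i,1-e) \\[2mm]
{\bf (K2)} & M(i,e) \ab g(i,e) \\[2mm]
{\bf (K3)} & \{ [s] \in S(d,\pi) \mid s \mbox{ is undefined at } N \} \\
 & \qquad \ab \{ [t] \in S(d+1,\pi) \mid \mbox{the last bit of $t$ is $e$} \}
 \\[1mm]
 & \{ [s] \in S(d,\pi) \mid s \mbox{ is undefined at } 0 \} \\
 & \qquad \ab \{ [t] \in S(d+1,1-\pi) \mid
   \mbox{the first bit of $t$ is $e$} \} \\[2mm]
{\bf (K4)} & \{ [0,x,x] \mid x \in \{0,1\}^{\ell} \} \ab A(\cdot,\cdot),
 \qquad [1,\cdot,\cdot] \ab B(\cdot,\cdot,\cdot,\cdot) \\[2mm]
{\bf (K5)} & A(p,\cdot) \ab L(q,\cdot), \qquad A(p,\cdot) \ab R(q,\cdot)
 \qquad \mbox{if } q \neq p \\[1mm]
 & B(p,q,\cdot,\cdot) \ab L(p,\cdot), \qquad
   B(p,q,\cdot,\cdot) \ab R(q,\cdot) \\[2mm]
{\bf (K6)} & L(\cdot,\cdot) \cup R(\cdot,\cdot) \ab \{ g(0,0) , g(0,1) \}
\end{array}
\]
There are $O(\ell + |Q|^2)$ items. Each set that occurs in them is a
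disjunction, over polynomially many kinds, colours and intervals, of simple
conditions on the bits and of the formulas $\varphi_{pq}$.
Hence $K$ can be written in polynomial time.

The argument has two stages. We first read a solution off any order model of
$K$. We then build an order model from any solution.

For the first stage, fix an order model of $K$. By (K1), each node
$[i \mapsto e]$ is in the model and is not above $g(i,1-e)$.
By transitivity and (K2),
\begin{equation}
\label{eq:inherit}
u \leq [i \mapsto e] \ \Rightarrow \
u \mbox{ is not above } g(i,1-e) \mbox{ and } u \not\in M(i,1-e).
\end{equation}
In particular, a node at or below $[i \mapsto e]$ has the value $e$ at $i$.
Each denial thus imposes a prohibition that is inherited downwards.
The next lemma shows that the $2(N+1)$ prohibitions are forced to combine in
exponentially many ways.

\begin{lemma}
\label{le:nodes}
Every node $[s]$ is in the model, and $[s] \leq [i \mapsto s(i)]$ for every
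$i$ in the domain of $s$.
\end{lemma}
\proof
We use induction on the length. The case of length one has been seen.
Let $s$ have domain $\{i, \ldots, j\}$, with $i < j$. Let $s'$ be $s$
without position $j$, and let $s''$ be $s$ without position $i$.

By the first half of (K3), $[s']$ is above a node $[t]$ that has the length
of $s$, begins at a position of the parity of $i$, and has last bit $s(j)$.
By the induction hypothesis and~(\ref{eq:inherit}), $t$ extends $s'$.
It therefore begins at $i$ or at $i-1$. Parity excludes $i-1$, so $t = s$.

By the second half of (K3), $[s'']$ is above a node $[t]$ that has the
length of $s$, begins at a position of the parity of $i$, and has first bit
$s(i)$. This $t$ extends $s''$, so it begins at $i$ or at $i+1$, and again
$t = s$.

In an order model the valuation $[s]$ occurs only once. One and the same
element is therefore below both $[s']$ and $[s'']$, and the claim follows by
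transitivity.
\QED

By Lemma~\ref{le:nodes} and~(\ref{eq:inherit}), any world below a total node
$[s]$ has an address included in $s$ and is not above $g(0,1-s(0))$.

By (K4), the node $[0,x,x]$ is then above a choice of the form $A(p,x)$.
Select one and put $\chi(x) = p$. By (K5), the switches $L(q,x)$ and
$R(q,x)$ with $q \neq \chi(x)$ are in the model and are below $[0,x,x]$.
None of them is above $g(0,1)$.

In the same way, $[1,x,y]$ is above a choice of the form $B(p,q,x,y)$, and
hence above $L(p,x)$ and $R(q,y)$. These two switches are not above
$g(0,0)$. By (K6) they are above $g(0,1)$. The previous paragraph now gives
$p = \chi(x)$ and $q = \chi(y)$. Since $B(p,q,x,y)$ is a world,
$\varphi_{pq}(x,y)$ holds. So $\chi$ is a solution, and we have also found
that, for all $p$ and $x$,
\begin{equation}
\label{eq:read}
L(p,x) \ab g(0,1) \ \ \mbox{ iff } \ \ p = \chi(x).
\end{equation}

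For the second stage, let $\chi$ be a solution. Draw arrows
\begin{enumerate}
\item from every world of $M(i,e)$ to $g(i,e)$;
\item from every node to each node that extends it by one position;
\item from $[0,x,x]$ to $A(\chi(x),x)$, and from $[1,x,y]$ to
$B(\chi(x),\chi(y),x,y)$;
\item from $A(p,x)$ to $L(q,x)$ and $R(q,x)$ for every $q \neq p$, and from
$B(p,q,x,y)$ to $L(p,x)$ and $R(q,y)$;
\item from $L(p,x)$ and $R(p,x)$ to $g(0,1)$ if $p = \chi(x)$, and to
$g(0,0)$ otherwise.
\end{enumerate}
Arrange the worlds in levels: the nodes by increasing length, then the
choices, then the switches, then the marks. Every arrow leads to a later
level. Put $u < v$ if a nonempty path leads from $v$ to $u$.
This is a strict partial order on the set of {\em all} valuations, in which
those that are not worlds are isolated. The arrows were drawn so that
(K2)--(K6) and~(\ref{eq:read}) hold.

To check (K1), follow a path from $[i \mapsto e]$ to a mark. Every node on
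it has the value $e$ at $i$. If the path contains a choice, it has passed
through a total node $[s]$ with $s(i) = e$, and the addresses of its choice
and of its switch, if it has one, are included in $s$. So no world on the
path is in $M(i,1-e)$, and an arrow of the first kind cannot take it to
$g(i,1-e)$. If the last arrow is of the fifth kind, then the definition of
the last three arrows shows that it leads to $g(0,s(0))$. This is not
$g(i,1-e)$, because $s(i) = e$. We have built an order model of $K$.

This model has one more property, which will be used at the end.
In every assertion $a \ab b$ of $K$, the set $b$ lies within one level and
$a$ lies in earlier levels. In every denial, the two worlds are
incomparable. Therefore
\begin{equation}
\label{eq:table}
\begin{array}{ll}
f(a \cup b) = b & \mbox{for every assertion } a \ab b \mbox{ of } K, \\
f(a \cup b) = a \cup b & \mbox{for every denial } a \nab b \mbox{ of } K.
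\end{array}
\end{equation}
Conversely, an order model that contains all the worlds and
satisfies~(\ref{eq:table}) satisfies $K$, since $a$ and $b$ are always
disjoint.

We can now say what knowledge bases express. Suppose that from $n$ one can
compute, in time polynomial in $n$, a knowledge base $K_n$ over $O(n)$
atoms, $n$ of which are distinguished, and two formulas $a_n$ and $b_n$.
Identify $z \in \{0,1\}^n$ with the corresponding conjunction of literals in
the distinguished atoms. The {\em truth table} of a relation is the map that
sends $z$ to $1$ iff $a_n \wedge z \ab b_n$.
The sequence {\em defines under Expansion} the set of all truth tables of
preferential relations that satisfy (E) and $K_n$, for $n \geq 1$.

Such a set is in NP, because an order model has $2^{O(n)}$ valuations and
may be guessed and checked in time polynomial in $2^n$.
Conversely, let $\cP$ be in NP, and let $K_n$ be built from the colouring
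problem of (b). Let $a_n$ be the set of switches $L(1, 0 \ldots 0 z)$,
distinguish the atoms that record $z$, and let $b_n$ be $g(0,1)$.
By~(\ref{eq:read}), the first stage shows that every truth table obtained is
in $\cP$. The second stage shows that every member of $\cP$ is obtained.
This establishes our main result.

\begin{theorem}
\label{the:np}
A set of truth tables is defined under Expansion by a polynomial-time
sequence of knowledge bases over $O(n)$ atoms if and only if it is in NP.
\end{theorem}

For example, a knowledge base of size polynomial in $n$ may say of $2^n$
assertions that an even number of them hold, and nothing else about them.
Without (E) this is impossible for $n \geq 2$, whatever the size.
The intersection of two preferential relations that satisfy a knowledge base
is another one, so the truth tables obtained are closed under conjunction.

Starting from (a) instead of (b), the two stages show that E-consistency is
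NEXPTIME-hard. Say that a knowledge base {\em entails} an assertion under
Expansion if the assertion holds in all its order models. This means that
adding its denial destroys E-consistency. Since $K$ contains a denial, it
entails ${\bf true} \NI {\bf false}$ iff it has no order model.
Finally, take one colour and no constraint. Then $K$ is E-consistent and has
$O(\ell)$ items, and by Lemma~\ref{le:nodes} each of its order models
contains $2^{2\ell+1}$ total nodes. Together with the upper bounds, these
observations give the next theorem.

\begin{theorem}
\label{the:nexp}
For knowledge bases of assertions and denials, given with their finite set
of atoms, E-consistency is NEXPTIME-complete and entailment under Expansion
is coNEXPTIME-complete. This remains true if order models are required to
contain every valuation. In the worst case, the smallest order model of an
E-consistent knowledge base with $m$ items has $2^{\Theta(m)}$ valuations.
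\end{theorem}

It follows, with no unproved hypothesis, that entailment under Expansion has
no sound and complete system of proofs of polynomial length that can be
checked in polynomial time. Such a system would give
coNEXPTIME $\subseteq$ NP $\subseteq$ EXPTIME, hence NEXPTIME $=$ NP,
contrary to the nondeterministic time hierarchy theorem.

The stronger rationality conditions behave differently. In a finite
language, the preferential relations that satisfy Disjunctive Rationality
are those defined by interval orders on valuations~\cite{Freund,BV}: each
valuation of the model receives an interval, and $u < v$ iff that of $u$
ends before that of $v$ begins. In such a model of a knowledge base, keep
one witness for each denial. For each assertion $a \ab b$, keep an element
of $b$ whose interval ends first, if there is one. What is kept is a model
with at most $m$ valuations, so consistency is in NP. It is NP-hard because
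the single denial $a \nab {\bf false}$ is consistent iff $a$ is satisfiable.
The same argument applies to ranked models and Rational Monotonicity.

It is natural to ask how much of Theorem~\ref{the:nexp} survives when the
language is larger than the knowledge base needs. Suppose that there are
$k \geq 1$ denials, and that $h$ of the atoms occur in no item.
An order model then amounts to a preferential model over the other atoms in
which each valuation labels at most $c = 2^h$ states.

If $c \geq k$, the argument by disjoint chains familiar from~\cite{FH}
applies. Take any preferential model of the knowledge base. For each denial,
choose a witness, list the states at or below it in a linear order extending
$<$, and keep the first state with each label. The resulting chain satisfies
all the assertions and that denial. The disjoint union of the $k$ chains
satisfies all the items and uses no label more than $k$ times.

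For somewhat smaller $c$, hardness persists, because the copies can be used
up. Given a colouring problem and a number $c$, modify $K$ as follows.
Add worlds $\sigma_1, \ldots, \sigma_c$, and the assertion that every node
and every switch is above one of them. Replace (K1) by the denials
\[
[i \mapsto e] \ \nab \ \{ g(i,1-e) \} \cup \{ \sigma_r \mid r \neq t \},
\qquad 1 \leq t \leq c .
\]
If the colouring problem has a solution, take $c$ disjoint copies of the
order built above on the old worlds, and put a state labelled $\sigma_t$
below all of the $t$-th copy. This is a model with at most $c$ states for
each label.

Conversely, take any model with at most $c$ states for each label, and
choose a witness $w(t,i,e)$ for each denial. The conclusion
of~(\ref{eq:inherit}) holds for the states at or below $w(t,i,e)$.
Say that $t$ {\em owns} a state if the state is at or below some $w(t,i,e)$.
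A state labelled by a node or a switch is above a state labelled by some
$\sigma_r$. Its only possible owner is then $r$.

We claim that, for every node $[s]$, each $t$ owns exactly one state
labelled $[s]$, and that this state is at or below $w(t,i,s(i))$ for every
$i$ in the domain of $s$. There are at most $c$ such states, each with at
most one owner, so existence for all $t$ implies uniqueness. For length one,
the witnesses give existence. For a longer $s$, argue as in
Lemma~\ref{le:nodes}. The states of $t$ labelled $[s']$ and $[s'']$ are each
above a state labelled $[s]$. This gives existence, and by uniqueness the
two states so found coincide. The claim follows by induction.

Now fix $x$. As in the first stage, the state of $t$ labelled $[0,x,x]$ is
above $|Q|-1$ states with labels in $L(\cdot,x)$, none of which is above a
state labelled $g(0,1)$. For every $y$, the state of $t$ labelled $[1,x,y]$
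is above a state with some label $B(p,q,x,y)$. That state is above one
labelled $L(p,x)$, which is above one labelled $g(0,1)$.
So each $t$ owns at least $|Q|$ states with labels in $L(\cdot,x)$.
There are at most $c|Q|$ such states, so each $t$ owns exactly $|Q|$, and
exactly one of these is above a state labelled $g(0,1)$.
Thus, for $t = 1$, the colour $p$ depends only on $x$. In the same way $q$
depends only on $y$. By~(\ref{eq:diag}) the two dependences are given by the
same map, and this map is a solution.

The modified knowledge base has $k = (4\ell+2)c$ denials. For a fixed
$\varepsilon > 0$, which we may take rational, choose
$h = \lceil \varepsilon^{-1} \log_2 (4\ell+2) \rceil$ and $c = 2^h$.
Then $c$ is polynomial in $\ell$, and $\log_2 k \leq (1+\varepsilon) h$.
The threshold is therefore located as follows.

\begin{theorem}
\label{the:spare}
Consider knowledge bases with $k \geq 1$ denials and with $h$ atoms that
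occur in no item. If $h \geq \log_2 k$, such a knowledge base is
E-consistent iff it has a preferential model. For every fixed
$\varepsilon > 0$, E-consistency is still NEXPTIME-complete on those with
$h \geq (1-\varepsilon) \log_2 k$.
\end{theorem}

We end by returning to Social Choice, where one observes the whole set that
is chosen. A {\em choice table} is a list of $m$ pairs $(X_i,Y_i)$ of
subsets of a finite set $U$ of alternatives. It is {\em rationalizable} if,
for some strict partial order on $U$, each $Y_i$ is the set of minimal
elements of $X_i$. By a classical theorem (see~\cite{Moulin}), this means
that the table extends to a choice function that is nonempty on nonempty
sets and satisfies Contraction, Coherence, Local Monotonicity and Expansion.

The same kind of data arises in belief update, where Expansion appears as
postulate (U7). Katsuno and Mendelzon~\cite{KM} proved that, in a finite
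language, an operator $\diamond$ satisfies their postulates (U1)--(U8) iff
it has the following form. To each valuation $w$ is assigned a partial order
on all valuations with least element $w$. The models of $\psi \diamond \mu$
are the valuations that are minimal in $\mu$ for the order of some model of
$\psi$.

Recall that the Exponential Time Hypothesis~\cite{IP} implies that
satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time
$2^{o(n)}$.

\begin{theorem}
\label{the:choice}
\mbox{}
\begin{enumerate}
\item \label{succinct}
If $U$ is the set of valuations of a given finite set of atoms and the sets
are given by formulas, rationalizability of choice tables is
NEXPTIME-complete.
\item \label{update}
It is NEXPTIME-complete to decide whether a list of equivalences
$\psi \diamond \mu_i \equiv \nu_i$ is satisfied by some operator that obeys
(U1)--(U8) over a given finite set of atoms.
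\item \label{explicit}
If the sets are listed explicitly, rationalizability is NP-complete even for
$m = O(\log |U|)$. It can be decided in time $2^{2^{O(m)}} |U|^{O(1)}$.
Under the Exponential Time Hypothesis it cannot be decided in time
$2^{2^{o(m)}} |U|^{O(1)}$.
\end{enumerate}
\end{theorem}
\proof
In each case, membership in the class is obtained by guessing the orders.
We have seen that the table~(\ref{eq:table}) is rationalizable iff the
colouring problem has a solution. This proves part~\ref{succinct}.

For part~\ref{update}, let the only model of $\psi$ be a valuation $w$ that
is not a world, and let the pairs $(\mu_i,\nu_i)$ be those
of~(\ref{eq:table}). If an operator satisfies the equivalences, its order
for $w$ rationalizes the table. If the colouring problem has a solution,
assign to $w$ the order of the second stage with $w$ moved below everything
else. This does not affect the table. The orders of the other valuations may
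be chosen freely, subject to having the proper least element.

For the lower bounds in part~\ref{explicit}, express the 3-colourability of
a graph with $v = 2^{\ell}$ vertices as a colouring problem, and let $U$ be
the set of worlds. Then $v^2 \leq |U| \leq v^{O(1)}$, the
table~(\ref{eq:table}) can be listed in time polynomial in $v$, and
$m = O(\log v)$. This gives NP-hardness. An algorithm running in time
$2^{2^{o(m)}} |U|^{O(1)}$ would decide 3-colourability in time
$2^{v^{o(1)}}$, and hence 3-CNF satisfiability in time $2^{n^{o(1)}}$.

For the upper bound, apply the proof of Lemma~\ref{le:small} with
$a_i = Y_i$ and $b_i = X_i$. An alternative $u$ is minimal in $X_i$ iff
$u \in X_i$ and $i \not\in D(u)$. So, if the table is rationalizable, so is
its restriction to some set of at most $8^m$ alternatives in which every
type present in $U$ occurs. The converse also holds: put each remaining
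alternative above the same elements as a retained alternative of its type,
and below nothing. Alternatives of one type are interchangeable. After
counting the alternatives of each type, there are therefore only
$2^{2^{O(m)}}$ ordered sets to try.
\QED

\begin{thebibliography}{99}

\bibitem{BV}
R.~Booth and I.~Varzinczak.
Conditional inference under disjunctive rationality.
In {\em Proceedings of AAAI}, 2021.

\bibitem{Demuynck}
T.~Demuynck.
The computational complexity of rationalizing Pareto optimal choice behavior.
{\em Social Choice and Welfare}, 42:529--549, 2014.

\bibitem{Boas}
P.~van Emde Boas.
The convenience of tilings.
In {\em Complexity, Logic, and Recursion Theory}, pages 331--363.
Marcel Dekker, 1997.

\bibitem{Fagin}
R.~Fagin.
Generalized first-order spectra and polynomial-time recognizable sets.
In {\em Complexity of Computation}, SIAM--AMS Proceedings 7, pages 43--73,
1974.

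\bibitem{Freund}
M.~Freund.
Injective models and disjunctive relations.
{\em Journal of Logic and Computation}, 3:231--247, 1993.

\bibitem{FH}
N.~Friedman and J.~Y. Halpern.
On the complexity of conditional logics.
In {\em Proceedings of KR}, pages 202--213, 1994.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
{\em Journal of Computer and System Sciences}, 62:367--375, 2001.

\bibitem{KM}
H.~Katsuno and A.~O. Mendelzon.
On the difference between updating a knowledge base and revising it.
In P.~G\"ardenfors, editor, {\em Belief Revision}, pages 183--203.
Cambridge University Press, 1992.

\bibitem{KLM}
S.~Kraus, D.~Lehmann, and M.~Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
{\em Artificial Intelligence}, 44:167--207, 1990.

\bibitem{Leh99}
D.~Lehmann.
The logical meaning of Expansion.
Manuscript, 1999. arXiv:cs/0202033.

\bibitem{Leh01}
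D.~Lehmann.
Nonmonotonic logics and semantics.
{\em Journal of Logic and Computation}, 11:229--256, 2001. arXiv:cs/0202018.

\bibitem{LM}
D.~Lehmann and M.~Magidor.
What does a conditional knowledge base entail?
{\em Artificial Intelligence}, 55:1--60, 1992.

\bibitem{Keys}
C.~Lutz, C.~Areces, I.~Horrocks, and U.~Sattler.
Keys, nominals, and concrete domains.
{\em Journal of Artificial Intelligence Research}, 23:667--726, 2005.

\bibitem{Moulin}
H.~Moulin.
Choice functions over a finite set: a summary.
{\em Social Choice and Welfare}, 2:147--160, 1985.

\bibitem{Satoh}
K.~Satoh.
A probabilistic interpretation for lazy nonmonotonic reasoning.
In {\em Proceedings of AAAI}, pages 659--664, 1990.

\bibitem{Shoham}
Y.~Shoham.
A semantical approach to nonmonotonic logics.
In {\em Proceedings of Logic in Computer Science}, pages 275--279, 1987.

\end{thebibliography}
\end{document}
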